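\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\MC}{\mathrm{MCerr}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Log-Free Lower Bounds for Online Multicalibration\\ with $\log^2 T$ Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $\log^2 T$ binary groups, each a function of the context alone, can force every online forecaster to incur expected multicalibration error $\Omega(T^{2/3})$. This rate is optimal up to a constant factor. The previous lower bound for such groups, due to Collina, Lu, Noarov and Roth, was $\Omega(T^{2/3}/\log^2 T)$ and used $O(\log^3 T)$ groups.

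More generally, we show that $k\ge C\log T$ groups can force error $\Omega(T^{2/3})\cdot\exp(-O(\log^2 T/k))$. For every $k\ge\log^2 T$ we deduce that the minimax error is $\Theta(\min\{T,\,T^{2/3}+\sqrt{T\log k}\})$, with no logarithms hidden. Finally, we prove that threshold tests of the kind used here cannot give the rate $T^{2/3}$ with $o(\log^2 T)$ groups.
\end{abstract}

\section{Introduction}

\paragraph{Online calibration} A forecaster is calibrated if, for each value $v$, the outcomes average to about $v$ on the rounds where it predicts $v$ \cite{dawid}. Its calibration error adds up the absolute cumulative bias over all values used. Randomized forecasters can make this error sublinear against any adversary \cite{fv}, and for a long time the best guarantee was $O(T^{2/3})$. Qiao and Valiant \cite{qv} proved a lower bound polynomially above $\sqrt T$. Dagan et al.\ \cite{dagan} brought the upper exponent below $2/3$, and explicit improvements have followed \cite{df,chen}.

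\paragraph{Online multicalibration} Multicalibration \cite{hkrr} requires calibration on each member of a family $G$ of groups. In the original definition, a group is a set of contexts. Such groups are called binary and \emph{prediction-independent}, in contrast to groups that may also inspect the forecast. For families of polynomial size, error $\widetilde O(T^{2/3})$ is achievable online \cite{nrrx,gms}. Running exponential weights over groups and sign patterns, as in \cite{lbpk}, gives $O(T^{2/3}+\sqrt{T\log|G|})$.

Collina, Lu, Noarov and Roth \cite{clnr} proved that the exponent $2/3$ is optimal. For three prediction-dependent groups they obtain $\Omega(T^{2/3})$. For prediction-independent groups, which is their more demanding case, their proof gives $\Omega(T^{2/3}/\log^2T)$ with $O(\log^3T)$ groups. Later lower bounds for the batch setting \cite{batch}, for multilevel properties \cite{lbpk} and for instance-dependent rates \cite{hmrz} also lose logarithmic factors.

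\paragraph{How hard are small families of ordinary groups?} These results allow two possibilities. Ordinary groups might be easier than prediction-dependent ones by an unbounded factor. Families of size $o(\log^3T)$, a regime left open in \cite{clnr}, might be easier still. We therefore ask:
\begin{center}
\emph{Can prediction-independent groups force error of order exactly $T^{2/3}$,\\ and how few of them suffice?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
\textbf{Number of groups $k$} & \textbf{Lower bound} & \textbf{Source} & \textbf{Gap to upper bound}\\
\hline
$O(\log^3T)$ & $\Omega(T^{2/3}/\log^2T)$ & \cite{clnr} & $O(\log^2T)$\\
\hline
$\Theta(\log^2T)$ & $\Omega(T^{2/3})$ & Theorem~\ref{thm:main} & constant\\
any $k\ge\log^2T$ & $\Omega(\min\{T,T^{2/3}+\sqrt{T\log k}\})$ & Theorem~\ref{thm:rate} & constant\\
$\log^2T/\log\log T$ & $\widetilde\Omega(T^{2/3})$ & Theorem~\ref{thm:main} & $\log^{O(1)}T$\\
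$C\log T\le k\le\log^2T$ & $T^{2/3}e^{-O(\log^2T/k)}$ & Theorem~\ref{thm:main} & $e^{O(\log^2T/k)}$\\
\hline
\end{tabular}
\caption{Lower bounds for binary prediction-independent groups.}
\label{tab}
\end{table}

\subsection{Our Results}

We remove the logarithmic loss and shrink the group family at the same time (Table~\ref{tab}).
\begin{enumerate}
\item In Section~\ref{sec:main} we prove a lower bound of $c\,T^{2/3}\exp(-C\log^2T/k)$ with $k$ binary prediction-independent groups. It is $\Omega(T^{2/3})$ once $k=\Omega(\log^2T)$, and it is $\widetilde\Omega(T^{2/3})$ already for $k=\log^2T/\log\log T$. The adversary is oblivious and the outcomes are binary.
\item In Section~\ref{sec:rate} we determine the minimax error, up to universal constants, for all $k\ge\log^2T$. In this range, letting the groups be weighted and prediction-dependent changes the answer by at most a constant factor.
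\item In Appendix~\ref{sec:barrier} we show that our method needs $\Omega(\log^2T)$ groups to reach the rate $T^{2/3}$, even if the groups may be weighted. This is a limit on the method. We do not give a forecaster that beats $T^{2/3}$ for all smaller families.
\end{enumerate}

\subsection{Proof Overview}

The starting point, taken from \cite{clnr}, is that multicalibration controls the correlation of the residuals with any linear combination of groups. The coefficients may depend on the prediction $v$, and one pays their total size, which we call the \emph{cost}. In \cite{clnr} these \emph{tests} approximate $\sgn(v-\mu)$ on a grid of $m\approx T^{1/3}$ label means $\mu$. A constant margin on the whole grid costs $\Omega(\log m)$ (see \cite{fsss}), which accounts for one lost logarithm. The other is lost in analyzing adaptively bucketed noise.

\paragraph{Hard instance.} We present the means in increasing order, one per phase. Each mean is shifted by a hidden sign times $\delta\approx1/m$, as in the staircase used for the batch bound of \cite{batch}. The phases are leaves of a binary tree whose nodes carry random tags from a set of size $s\approx\log m$. A context shows the tags of its ancestors. Dyadic intervals and low-correlation codes are also used to build groups in \cite{batch}, following \cite{gorss}, and unpredictability of later phases is used for marginal calibration in \cite{dagan}. What is specific to our construction is that the tags are very short. They collide often, but the forecaster cannot foresee the collisions.

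\paragraph{Proof steps.}
\begin{enumerate}
\item \textbf{Tests need the right sign only in conditional expectation.} When the forecaster overshoots, it predicts near the mean of a later phase whose tags it has not yet seen. A test may depend on those tags, and collisions with them average out. This gives threshold tests from $O(s\log m)$ groups.
\item \textbf{The margin may decay with distance.} Missing by $\Delta$ grid steps creates bias of order $\Delta\delta$, so margin $1/\Delta$ is enough. We obtain this profile at constant cost. The key device multiplies a tag comparison by a codeword comparison, so that false matches are rare and never positive.
\item \textbf{The hidden signs cannot be learned.} The tests charge the forecaster $\min\{|p^t-\mu|,\delta\}$ per round. A two-point testing bound makes this $\Omega(\delta)$ in expectation, so no analysis of bucketed noise is needed.
\end{enumerate}

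\section{Model and Definitions}

We use the protocol of \cite{clnr}. In round $t=1,\dots,T$ the forecaster sees a context $x^t\in X$ and chooses a distribution $P^t$ on $[0,1]$. The adversary chooses $y^t\in[0,1]$, and then $p^t\sim P^t$ is drawn. The forecaster knows $T$, the groups and all earlier rounds. We represent its randomness by an independent seed, so $p^t$ is a function of the seed, $x^1,\dots,x^t$ and $y^1,\dots,y^{t-1}$.

\begin{definition}[Groups and multicalibration error]
A group is a map $g:X\times[0,1]\to[0,1]$. It is \emph{binary} if its values lie in $\{0,1\}$, and \emph{prediction-independent} if it ignores its second argument. For a finite family $G$, set
\[
\Err_T(g):=\sum_{v\in\{p^1,\dots,p^T\}}\Big|\sum_{t:\,p^t=v}g(x^t,v)(v-y^t)\Big|,
\qquad
\MC_T(G):=\max_{g\in G}\Err_T(g).
\]
The same formula defines $\Err_T(w)$ for any $w:X\to\mathbb R$.
\end{definition}

\begin{definition}[Minimax error]
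$\Opt(T,k)$ is the supremum, over finite sets $X$ and families $G$ of at most $k$ binary prediction-independent groups on $X$, of
$\inf_{\text{forecaster}}\sup_{\text{adversary}}\E[\MC_T(G)]$.
\end{definition}

We put $\sgn(u)=1$ for $u>0$ and $\sgn(u)=-1$ for $u\le0$.

\section{Optimal Lower Bound for Prediction-Independent Groups}
\label{sec:main}

\begin{theorem}[Prediction-independent lower bound]\label{thm:main}
There are universal constants $c,C>0$ with the following property. For all $T\ge5$ and $k\ge C\log T$, there are a family $G$ of at most $k$ binary prediction-independent groups and an oblivious distribution over contexts and binary outcomes under which every randomized forecaster has
\[
\E[\MC_T(G)]\ \ge\ c\,T^{2/3}\exp\!\Big(-\frac{C\log^2T}{k}\Big).
\]
\end{theorem}

\paragraph{Proof roadmap.} Sections~\ref{sec:dist} and~\ref{sec:groups} define the instance. Sections~\ref{sec:det} and~\ref{sec:tests} build the tests. Section~\ref{sec:truth} uses them to bound a truncated prediction error by the multicalibration error, and Section~\ref{sec:hidden} bounds that prediction error from below.

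\medskip
Let $L$ be the least integer with $2^{3L}\ge2T$, and let $m:=2^L$. Then $L\ge2$ and
\begin{equation}\label{eq:m}
(2T)^{1/3}\le m<2(2T)^{1/3}.
\end{equation}
The construction has one free parameter, a power of two $s=2^q$ with $2\le s\le L$. Note that $1\le q<L$. For integers $j,h\ge0$ we write $j_h:=\lfloor j/2^h\rfloor$.

\subsection{The Hard Distribution}\label{sec:dist}

\paragraph{Outcomes.} Split the rounds into consecutive phases $j=1,\dots,m-1$, each of length at most $\lceil T/(m-1)\rceil$. Draw independent uniform signs $\sigma_j\in\{\pm1\}$ and set
\[
\delta:=\frac1{8m},\qquad \mu_j:=\frac14+4j\delta+\sigma_j\delta .
\]
Thus $\mu_j\in[1/4,3/4]$ and $\mu_{j+1}-\mu_j\ge2\delta$. Given the signs, the outcomes are independent, and those in phase $j$ are $\mathrm{Bernoulli}(\mu_j)$.

\paragraph{Contexts.} A \emph{node} is a pair $(h,u)$ with $0\le h<L$ and $0\le u<2^{L-h}$. It stands for the dyadic interval $\{j:j_h=u\}$. Each node receives a uniform \emph{tag} $R_{h,u}\in\{0,1\}^q$. The tags are independent of each other and of the signs and outcomes. The context space is $X:=\{0,\dots,m-1\}\times(\{0,1\}^q)^L$, and every round of phase $j$ has context
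\[
x_j:=\big(j;\,R_{0,j_0},R_{1,j_1},\dots,R_{L-1,j_{L-1}}\big).
\]
Let $\mathcal X_j$ be the $\sigma$-field generated by $x_1,\dots,x_j$. Since the phases come in increasing order,
\begin{equation}\label{eq:fresh}
R_{h,u}\text{ is independent of }\mathcal X_j\text{ whenever }u>j_h .
\end{equation}

\subsection{The Hard Group Family}\label{sec:groups}

Let $d:=12L$. Fix codewords $z(0),\dots,z(m-1)\in\{\pm1\}^d$ with
\begin{equation}\label{eq:code}
\langle z(u),z(u')\rangle\le d/2\qquad\text{for all }u\ne u'.
\end{equation}
Such codewords exist. By Hoeffding's inequality, a uniformly random pair violates \eqref{eq:code} with probability at most $e^{-d/8}$, and $4^Le^{-3L/2}<1$.

For $0\le\ell\le q$, let $\Xi_\ell$ be the set of vectors in $\{0,1\}^q$ supported on the first $\ell$ coordinates. For $0\le h\le q$, let $\ell(h):=q-\lfloor h/2\rfloor$. The set $W$ of \emph{features} consists of the following $\pm1$-valued functions of $x=(j;r_0,\dots,r_{L-1})$.
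\begin{itemize}
\item \textbf{Walsh features:} $\chi_{h,e,\xi}(x):=(-1)^{e\,j_h+\xi\cdot r_h}$, for $0\le h<L$, $e\in\{0,1\}$ and $\xi\in\Xi_q$.
\item \textbf{Coded features:} $\chi_{h,e,\xi}(x)\,z_n(j_h)$, for $0\le h\le q$, $e\in\{0,1\}$, $\xi\in\Xi_{\ell(h)}$ and $1\le n\le d$. Here $z_n(u)$ is the $n$-th coordinate of $z(u)$.
\end{itemize}
The group family is $G:=\{(1+w)/2:w\in W\}$. It is a deterministic family of binary prediction-independent groups. It contains the constant group $1$, because $\chi_{0,0,0}\equiv1$. Since $\sum_{h=0}^q2^{\ell(h)}\le4s$,
\begin{equation}\label{eq:size}
|G|\le2sL+2\cdot4s\cdot12L=98sL .
\end{equation}

\begin{definition}[Cost]\label{def:cost}
A collection $\mathcal A$ of functions on $X$ has \emph{cost at most $M$} if there are numbers $\lambda_w\ge0$ with $\sum_{w\in W}\lambda_w\le M$ such that every $f\in\mathcal A$ can be written as $f=\sum_wc_w(f)\,w$ with $|c_w(f)|\le\lambda_w$ for all $w$.
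\end{definition}

Cost scales under multiplication by a constant. It is subadditive under sums, including sums in which some terms are omitted.

\begin{lemma}[Cheap tests are controlled by multicalibration]\label{lem:cost}
Let $\mathcal A$ have cost at most $M$. For every transcript and every assignment $v\mapsto f^v\in\mathcal A$,
\[
\sum_{t=1}^Tf^{p^t}(x^t)(p^t-y^t)\le3M\cdot\MC_T(G).
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_w\sum_vc_w(f^v)\sum_{t:p^t=v}w(x^t)(v-y^t)$, which is at most $\sum_w\lambda_w\Err_T(w)$. Each $w$ equals $2g-1$ for some $g\in G$, and $1\in G$. Hence $\Err_T(w)\le3\MC_T(G)$.
\end{proof}

The lemma holds pathwise. The assignment may therefore depend on the hidden signs, and on tags that had not been revealed when $v$ was predicted.

\subsection{Three Detectors for a Node}\label{sec:det}

For a node $(h,u)$, an integer $0\le\ell\le q$ and $x=(j;r_0,\dots,r_{L-1})$, define
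\[
I^\ell_{h,u}(x):=\one[j_h\equiv u\ (\mathrm{mod}\ 2)]\cdot\one[r_h\text{ and }R_{h,u}\text{ agree on their first }\ell\text{ bits}].
\]
We use three random functions to detect whether $j_h=u$:
\begin{align*}
D_{h,u}&:=I^q_{h,u} &&\text{(plain)},\\
\bar D_{h,u}&:=I^q_{h,u}-\tfrac1sI^0_{h,u} &&\text{(centered)},\\
Q_{h,u}(x)&:=I^{\ell(h)}_{h,u}(x)\Big(\tfrac2d\langle z(u),z(j_h)\rangle-1\Big) &&\text{(coded, for $h\le q$ only)}.
\end{align*}

\begin{lemma}[Properties of the detectors]\label{lem:det}
Fix $h$. As $u$ and the tags vary, the collections $\{D_{h,u}\}$, $\{\bar D_{h,u}\}$ and $\{Q_{h,u}\}$ have cost at most $1$, $1$ and $3$ respectively. Their values $D,\bar D,Q$ at the context $x_j$ satisfy the following.
\begin{enumerate}
\item[(a)] If $j_h=u$, then $D=Q=1$ and $\bar D=1-1/s$.
\item[(b)] If $j_h\ne u$, then $D\ge0$, $\bar D\ge-1/s$ and $Q\le0$.
\item[(c)] If $j_h-u$ is odd, then $D=\bar D=Q=0$.
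\item[(d)] If $j_h<u$, then $\E[D\mid\mathcal X_j]\le1/s$, \ $\E[\bar D\mid\mathcal X_j]=0$ \ and \ $\E[Q\mid\mathcal X_j]\ge-3\cdot2^{-\ell(h)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Orthogonality of characters gives
\[
I^\ell_{h,u}=2^{-\ell-1}\sum_{e\in\{0,1\}}\sum_{\xi\in\Xi_\ell}(-1)^{eu+\xi\cdot R_{h,u}}\,\chi_{h,e,\xi}.
\]
There are $2^{\ell+1}$ terms, and only their signs depend on $u$ and the tags. So $\{D_{h,u}\}$ has cost at most $1$. Centering deletes the terms with $\xi=0$, so $\{\bar D_{h,u}\}$ also has cost at most $1$. The function $Q_{h,u}+I^{\ell(h)}_{h,u}$ is a combination of the $d\,2^{\ell(h)+1}$ coded features of height $h$, with coefficients $\pm\frac2d2^{-\ell(h)-1}$. So $\{Q_{h,u}\}$ has cost at most $2+1$.

Parts (a), (b) and (c) follow from the definitions, with \eqref{eq:code} giving $Q\le0$ in (b). For (d), property \eqref{eq:fresh} gives
$\E[I^\ell_{h,u}(x_j)\mid\mathcal X_j]=2^{-\ell}\,\one[j_h\equiv u\ (\mathrm{mod}\ 2)]$,
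and the second factor of $Q$ is at least $-3$.
\end{proof}

\subsection{Threshold Tests with Decaying Margin}\label{sec:tests}

A \emph{cut} is an index $i\in\{0,\dots,m-1\}$. The test for cut $i$ should be positive on phases $j\le i$ and negative on phases $j>i$. We build it from a coarse part and a local part.

\subsubsection{The Coarse Test}

Let $\beta_h:=(1-1/s)^{-(h+1)}$. Then $\beta_{-1}=1$ and $\beta_h-\beta_{h-1}=\beta_h/s$, so
\begin{equation}\label{eq:beta}
\frac1s\sum_{h=0}^{H}\beta_h=\beta_H-1\qquad\text{for all }H\ge0 .
\end{equation}
If $i_h$ is even, the node $(h,i_h)$ has a right sibling $(h,i_h+1)$. Define
\[
F_i:=1-2\sum_{0\le h<L:\ i_h\text{ even}}\beta_h\,\bar D_{h,i_h+1}.
\]

\begin{lemma}[Coarse test]\label{lem:coarse}
If $j\le i$, then $\E[F_i(x_j)\mid\mathcal X_j]=1$. If $j>i$, then $F_i(x_j)\le-1$ for every realization of the tags. As $i$ and the tags vary, $\{F_i\}$ has cost at most $1+2s(\beta_{L-1}-1)$.
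\end{lemma}

\begin{proof}
If $j\le i$, then $j_h<i_h+1$ for all $h$. By Lemma~\ref{lem:det}(d), every detector in the sum has conditional mean zero.

Suppose $j>i$, and let $H<L$ be the largest height with $i_H\ne j_H$. Then $i_H$ is even and $j_H=i_H+1$. The terms with $h>H$ vanish by Lemma~\ref{lem:det}(c), since $j_h=i_h$ there. The detector at height $H$ equals $1-1/s$, and each lower one is at least $-1/s$. By \eqref{eq:beta}, the sum is at least
\[
\beta_H\Big(1-\frac1s\Big)-\frac1s\sum_{h=0}^{H-1}\beta_h=\beta_H-(\beta_H-1)=1 .
\]
The cost bound follows from Lemma~\ref{lem:det} and \eqref{eq:beta}.
\end{proof}

\subsubsection{Adding the Local Test}

For a cut $i$, let
\[
a_h:=(i+1)_h-1,\qquad b_h:=i_h+1 .
\]
At height $h$, these index the last dyadic interval lying wholly left of the cut and the first one lying wholly right of it. The number of phases between phase $j$ and the cut is
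\[
\Delta(i,j):=\begin{cases}i-j,&j\le i,\\ j-i-1,&j>i.\end{cases}
\]

\begin{lemma}[Covering]\label{lem:cover}
For each cut $i$ and phase $j$ there is an $h\ge0$ with $2^h\le\max\{1,2\Delta(i,j)\}$ such that $j_h=a_h$ if $j\le i$, and $j_h=b_h$ if $j>i$.
\end{lemma}

\begin{proof}
Put $(n,n'):=(j,i+1)$ if $j\le i$, and $(n,n'):=(i,j)$ otherwise. In both cases $\Delta(i,j)=n'-n-1\ge0$, and the required identity is $n'_h-n_h=1$. Let $h$ be least with $n'_h-n_h\le1$. If $h=0$ we are done. Otherwise $n'_{h-1}\ge n_{h-1}+2$. Halving gives $n'_h\ge n_h+1$, so equality holds. Also, a whole dyadic interval of length $2^{h-1}$ lies strictly between $n$ and $n'$, so $2^{h-1}\le\Delta(i,j)$.
\end{proof}

The final test for cut $i$ is
\[
f_i:=\sum_{h=0}^q2^{-h}\big(Q_{h,a_h}-D_{h,b_h}\big)+\frac{12}s\,F_i ,
\]
where a detector is omitted if its index is not a node.

\begin{proposition}[Threshold tests]\label{prop:tests}
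As $i$ and the tags vary, $\{f_i\}$ has cost at most $24\cdot4^{L/s}$. For every cut $i$ and phase $j$, the quantity $\E[f_i(x_j)\mid\mathcal X_j]$ is positive if $j\le i$ and negative if $j>i$, and
\[
\big|\E[f_i(x_j)\mid\mathcal X_j]\big|\ \ge\ \frac1{\max\{1,2\Delta(i,j)\}} .
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:det} and~\ref{lem:coarse}, the cost is at most
\[
2(3+1)+\frac{12}s+24(\beta_{L-1}-1)\le24\beta_{L-1}\le24\cdot4^{L/s}.
\]
The last step uses $(1-1/s)^s\ge1/4$ for $s\ge2$.

Suppose $j>i$. Then $j_h>a_h$ for all $h$, so every coded detector is nonpositive at $x_j$. Also $D_{h,b_h}(x_j)\ge\one[j_h=b_h]$. With Lemma~\ref{lem:coarse}, for every realization of the tags,
\begin{equation}\label{eq:future}
f_i(x_j)\le-\sum_{h=0}^q2^{-h}\,\one[j_h=b_h]-\frac{12}s .
\end{equation}

Suppose $j\le i$. Then $j_h\le i_h\le a_h+1$, so $j_h$ equals $a_h$, equals $a_h+1$, or is smaller than $a_h$. Parts (a), (c) and (d) of Lemma~\ref{lem:det} cover these three cases and give
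\[
\E[Q_{h,a_h}(x_j)\mid\mathcal X_j]\ge\one[j_h=a_h]-\frac{3\cdot2^{\lfloor h/2\rfloor}}s .
\]
Since $j_h<b_h$, part (d) also gives $\E[D_{h,b_h}(x_j)\mid\mathcal X_j]\le1/s$. Both bounds remain true for an omitted detector, read as zero. We have $\sum_{h\ge0}2^{-h}\big(3\cdot2^{\lfloor h/2\rfloor}+1\big)=9+2=11$. Adding the coarse term $12/s$ yields
\begin{equation}\label{eq:past}
\E[f_i(x_j)\mid\mathcal X_j]\ge\sum_{h=0}^q2^{-h}\,\one[j_h=a_h]+\frac1s .
\end{equation}

If $2\Delta(i,j)>s$, the last terms of \eqref{eq:future} and \eqref{eq:past} supply the claimed margin. Otherwise the height $h$ from Lemma~\ref{lem:cover} satisfies $2^h\le s$. It therefore appears in the relevant sum, where it contributes $2^{-h}\ge1/\max\{1,2\Delta(i,j)\}$.
\end{proof}

\subsection{The Groups Enforce Truncated Truthfulness}\label{sec:truth}

Let $j(t)$ be the phase of round $t$, and define the truncated prediction error
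\[
A:=\sum_{t=1}^T\min\big\{|p^t-\mu_{j(t)}|,\ \delta\big\}.
\]

\begin{lemma}[Truncated truthfulness]\label{lem:truth}
Every forecaster satisfies $\E[A]\le72\cdot4^{L/s}\cdot\E[\MC_T(G)]$.
\end{lemma}

\begin{proof}
Assign to each value $v$ the cut $i(v):=|\{j:\mu_j\le v\}|$. By Lemma~\ref{lem:cost} and Proposition~\ref{prop:tests},
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^Tf_{i(p^t)}(x^t)(p^t-y^t)\le72\cdot4^{L/s}\cdot\MC_T(G).
\end{equation}
Fix a round $t$ in phase $j$. For each fixed cut $i$, write $\bar f(i):=\E[f_i(x_j)\mid\mathcal X_j]$. Let $\mathcal F_t$ be generated by $\mathcal X_j$, the seed, all the signs and $y^1,\dots,y^{t-1}$. Both $p^t$ and $i(p^t)$ are $\mathcal F_t$-measurable.

The tags are independent of the seed, signs and outcomes taken together. So their conditional law given $(\mathcal F_t,y^t)$ equals their conditional law given $\mathcal X_j$. For fixed $i$, the value $f_i(x_j)$ is a function of the tags alone. Conditioning first on $(\mathcal F_t,y^t)$ and then on $\mathcal F_t$ therefore gives
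\begin{equation}\label{eq:cond}
\E\big[f_{i(p^t)}(x_j)(p^t-y^t)\,\big|\,\mathcal F_t\big]=\bar f(i(p^t))\,(p^t-\mu_j).
\end{equation}

Write $i=i(p^t)$ and $\Delta=\Delta(i,j)$. If $j\le i$, then $p^t-\mu_j\ge\mu_i-\mu_j\ge2\delta\Delta$. If $j>i$, then $\mu_j-p^t\ge\mu_j-\mu_{i+1}\ge2\delta\Delta$. By Proposition~\ref{prop:tests}, in both cases the right side of \eqref{eq:cond} is at least
\[
\frac{|p^t-\mu_j|}{\max\{1,2\Delta\}}\ \ge\ \min\big\{|p^t-\mu_j|,\ \delta\big\}.
\]
Taking expectations in \eqref{eq:pathwise} completes the proof.
\end{proof}

\subsection{The Hidden Signs Prevent Truthfulness}\label{sec:hidden}

We use Le Cam's two-point bound (see \cite{tsybakov}) in the following form.

\begin{lemma}[Two-point bound]\label{lem:lecam}
Let $\varepsilon>0$ and $\theta\pm\varepsilon\in[1/4,3/4]$, and let $\sigma$ be a uniform sign. Let $p$ be a function of at most $1/(64\varepsilon^2)$ samples that, given $\sigma$, are independent $\mathrm{Bernoulli}(\theta+\sigma\varepsilon)$. Then $\mathbb P(\sgn(p-\theta)\ne\sigma)\ge1/4$.
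\end{lemma}

\begin{proof}
The KL divergence of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(b)$ is at most $(a-b)^2/(b(1-b))$. Here this is at most $64\varepsilon^2/3$ per sample, so at most $1/3$ in total. By Pinsker's inequality, the two laws of the samples are at total variation distance at most $\sqrt{1/6}<1/2$. Every guess of $\sigma$ thus errs with probability at least $\frac12(1-\frac12)$.
\end{proof}

\begin{lemma}[Prediction error is unavoidable]\label{lem:A}
Every forecaster satisfies $\E[A]\ge T^{2/3}/81$.
\end{lemma}

\begin{proof}
Fix a round $t$ in phase $j$. Condition on the seed, the tags and the outcomes of earlier phases. These are jointly independent of $\sigma_j$ and the outcomes of phase $j$. Now $p^t$ is a function of the earlier outcomes of phase $j$. By \eqref{eq:m}, their number is at most
\[
\frac T{m-1}\le\frac{2T}m\le m^2=\frac1{64\delta^2}.
\]
Apply Lemma~\ref{lem:lecam} with $\theta=\frac14+4j\delta$ and $\varepsilon=\delta$. If $\sgn(p^t-\theta)\ne\sigma_j$, then $|p^t-\mu_j|\ge\delta$. Hence $\E[A]\ge T\delta/4=T/(32m)$, which is at least $T^{2/3}/81$ by \eqref{eq:m}.
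\end{proof}

\subsection{Putting it All Together}

Lemmas~\ref{lem:truth} and~\ref{lem:A}, with \eqref{eq:size}, show that for every power of two $s\in[2,L]$,
\[
|G|\le98sL\qquad\text{and}\qquad\E[\MC_T(G)]\ge\frac{T^{2/3}}{6000}\cdot4^{-L/s}.
\]
Given $k\ge196L$, let $s$ be the largest power of two not exceeding $\min\{L,\,k/(98L)\}$. Then $s\ge2$, $|G|\le k$ and $L/s\le2+196L^2/k$. Since $L=O(\log T)$, this proves Theorem~\ref{thm:main}. \qed

\section{The Minimax Rate for \texorpdfstring{$k\ge\log^2T$}{k at least log-squared T} Groups}
\label{sec:rate}

\begin{theorem}[Minimax rate]\label{thm:rate}
For all sufficiently large $T$ and all $k\ge\log^2T$,
\[
\Opt(T,k)=\Theta\Big(\min\big\{T,\ T^{2/3}+\sqrt{T\log k}\big\}\Big),
\]
with universal constants. The same holds if the groups may be weighted and prediction-dependent.
\end{theorem}

Theorem~\ref{thm:main} gives the term $T^{2/3}$ in the lower bound, and $\MC_T\le T$ always. The next two lemmas give the rest. Both use standard arguments. In particular, the first is the method of \cite{lbpk}, written out for the present protocol, and we claim no novelty for it.

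\begin{lemma}[Upper bound]
For any family $G$ of at most $k$ groups, some forecaster has $\E[\MC_T(G)]=O(T^{2/3}+\sqrt{T\log k})$ against every adaptive adversary.
\end{lemma}

\begin{proof}
Predict on the grid $\Gamma=\{0,1/n,\dots,1\}$, where $n=\lceil T^{1/3}\rceil$. For $g\in G$ and $\tau\in\{\pm1\}^\Gamma$, let
\[
S_t(g,\tau):=\sum_{t'\le t}\tau(p^{t'})\,g(x^{t'},p^{t'})\,(p^{t'}-y^{t'}).
\]
Then $\MC_T(G)=\max_{g,\tau}S_T(g,\tau)$. Put $H:=\ln(k2^{n+1})$ and $\eta:=\sqrt{H/T}$. We may assume $\eta\le1$, since otherwise $\MC_T\le T$ suffices. Let $\Phi_t:=\sum_{g,\tau}e^{\eta S_t(g,\tau)}$.

In round $t$, let $\psi(v)\in[-1,1]$ be the average of $\tau(v)g(x^t,v)$ under weights proportional to $e^{\eta S_{t-1}(g,\tau)}$. For each $y\in[0,1]$, some $v\in\Gamma$ has $\psi(v)(v-y)\le1/n$. The payoff is affine in $y$, so the minimax theorem gives a distribution $P^t$ on $\Gamma$ with $\E_{v\sim P^t}[\psi(v)(v-y)]\le1/n$ for all $y$. The forecaster plays $P^t$.

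Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\E[\Phi_t]\le(1+\eta/n+\eta^2)\E[\Phi_{t-1}]$. By Jensen's inequality,
$\E[\MC_T(G)]\le\eta^{-1}\ln\E[\Phi_T]\le T/n+2\sqrt{TH}$.
\end{proof}

\begin{lemma}[Very large families]
For $k\ge2$ and $B:=\min\{T,\lfloor\log_2k\rfloor\}$, we have $\Opt(T,k)\ge\sqrt{BT}/48$.
\end{lemma}

\begin{proof}
Split the rounds into $B$ consecutive blocks of length at most $\lceil T/B\rceil$. The context is the block index, and $G$ consists of all $2^B$ sets of blocks. Outcomes in block $b$ are independent $\mathrm{Bernoulli}(\frac12+\sigma_b\varepsilon)$, where the $\sigma_b$ are independent uniform signs and $\varepsilon=\frac18\sqrt{B/T}$. The constant group and the groups $\{b:\sigma_b=1\}$ and $\{b:\sigma_b=-1\}$ give
\[
\sum_{t=1}^T\big(\sgn(p^t-\tfrac12)-\sigma_{x^t}\big)(p^t-y^t)\le3\,\MC_T(G).
\]
Given the signs and $p^t$, the $t$-th term is zero if $\sgn(p^t-\frac12)=\sigma_{x^t}$, and otherwise has mean at least $2\varepsilon$. Round $t$ has at most $T/B=1/(64\varepsilon^2)$ predecessors in its block. By Lemma~\ref{lem:lecam}, applied conditionally on the seed and the earlier blocks, the second case has probability at least $1/4$. Hence $3\,\E[\MC_T(G)]\ge T\varepsilon/2$.
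\end{proof}

\section{Discussion}

From $k=\log^2T$ upward, the minimax error of online multicalibration is now known up to a constant factor, and ordinary binary groups attain it. At the other end, the reduction in Appendix~A of \cite{clnr}, combined with \cite{dagan}, gives error polynomially smaller than $T^{2/3}$ for $o(\log T)$ binary prediction-independent groups. The number of such groups needed to force error $\Omega(T^{2/3})$ therefore lies between order $\log T$ and order $\log^2T$. We do not close this gap. Appendix~\ref{sec:barrier} shows that going below $\log^2T$ would take a different kind of lower-bound argument.

\appendix
\section{A Barrier for Threshold Tests with Fewer Groups}
\label{sec:barrier}

Take any tests $f_i=\sum_wc_w(f_i)\,w$ of cost at most $M$ over $k$ features with values in $[-1,1]$. With $\lambda_w$ as in Definition~\ref{def:cost}, and dropping features with $\lambda_w=0$, the vectors
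\[
\alpha_i:=\big(c_w(f_i)/\sqrt{M\lambda_w}\big)_w,\qquad
\phi_j:=\big(\sqrt{\lambda_w/M}\;w(x_j)\big)_w
\]
lie in the Euclidean unit ball and satisfy $\langle\alpha_i,\phi_j\rangle=f_i(x_j)/M$. By \eqref{eq:future} and \eqref{eq:past}, our tests meet the hypotheses below with $n=m-1$ and $\gamma=1/M$. The tests of \cite{clnr} meet them with $\gamma=\Theta(1/\log m)$. Our argument loses a factor $M$, so it gives the rate $T^{2/3}$ only when $\gamma$ is a constant.

\begin{theorem}[Barrier for threshold tests]\label{thm:barrier}
Fix $\gamma\in(0,1]$. Let $\alpha_1,\dots,\alpha_n,\phi_1,\dots,\phi_n$ be random vectors in the unit ball of $\mathbb R^k$, and let $K_{ij}:=\langle\alpha_i,\phi_j\rangle$. Suppose that
\[
K_{ij}\le0\ \text{ always for }j>i,\qquad \E[K_{ij}]\ge0\ \text{ for }j<i,\qquad \E[K_{ii}]\ge\gamma\ \text{ for all }i .
\]
Then $k\ge c\,\gamma^5\log^2n$ for all $n\ge n_0(\gamma)$, where $c>0$ is universal.
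\end{theorem}

The proof first finds many indices among which the entries above the diagonal average $O(1/\log n)$ in absolute value. It then uses these indices to send $\Omega(\log^2n)$ bits through a $k$-dimensional Gaussian channel. Decoding is by successive cancellation, as for multiple-access channels \cite{ct}.

\begin{proof}
Discarding at most half of the indices, assume $n=2^\Lambda$.

\medskip\noindent\textbf{Step 1: A set with small interference.}
Hilbert's inequality \cite{hlp} states that the matrix with entries $1/(i-j)$ for $i\ne j$ and zero diagonal has operator norm at most $\pi$. Applying it in each coordinate and using Cauchy--Schwarz gives $\sum_{i\ne j}K_{ij}/(i-j)\le\pi n$. The terms with $j<i$ have nonnegative mean. Hence
\[
\rho_i:=\sum_{j>i}\frac{|K_{ij}|}{j-i}\qquad\text{satisfies}\qquad\sum_i\E[\rho_i]\le\pi n .
\]
Since $K_{ii}\le1$, we have $\mathbb P(K_{ii}\ge\gamma/2)\ge\gamma/2$. The expected number of indices with $\rho_i>4\pi/\gamma$ is at most $\gamma n/4$. We can therefore fix a realization, and a set $S_0$ of at least $\gamma n/4$ indices, on which $K_{ii}\ge\gamma/2$ and $\rho_i\le4\pi/\gamma$.

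For $0\le h\le\Lambda$, split the indices into consecutive blocks of length $2^h$. Let $\rho_{i,h}$ be $2^{-h}$ times the sum of $|K_{ij}|$ over the $j>i$ in the block of $i$. An index $j$ contributes only when $2^h>j-i$, so $\sum_h\rho_{i,h}\le2\rho_i$. Thus for some $h\ge\Lambda/2$, the average of $\rho_{i,h}$ over $S_0$ is at most $16\pi/(\gamma\Lambda)$. At least half of $S_0$ then has $\rho_{i,h}\le32\pi/(\gamma\Lambda)$. Some block contains a set $S$ of these indices with $|S|\ge\gamma2^h/8\ge\gamma\sqrt n/8$. For every $i\in S$,
\begin{equation}\label{eq:interference}
\sum_{j\in S,\ j>i}|K_{ij}|\le\kappa|S|,\qquad\text{where }\kappa:=\frac{256\pi}{\gamma^2\Lambda}.
\end{equation}

\medskip\noindent\textbf{Step 2: Successive decoding.}
Let $N:=\lfloor\gamma/(64\kappa)\rfloor$, which is $\Theta(\gamma^3\Lambda)$ for large $n$. Choose disjoint sets $S_1<\dots<S_N$ inside $S$, each of size $n':=\lfloor|S|/N\rfloor$. For large $n$ we have $n'\ge|S|/(2N)\ge n^{1/3}$. Draw independent uniform indices $J_b\in S_b$ and an independent Gaussian vector $\zeta\sim\mathcal N(0,\nu I_k)$, where $\nu:=\gamma^2/(128\ln(8n))$. Set
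\[
Y:=\phi_{J_1}+\dots+\phi_{J_N}+\zeta .
\]
Given $Y$ and $J_1,\dots,J_{b-1}$, estimate $J_b$ by the least $i\in S_b$ whose score
\[
\Big\langle\alpha_i,\ Y-\sum_{b'<b}\phi_{J_{b'}}\Big\rangle
=K_{iJ_b}+\sum_{b'>b}K_{iJ_{b'}}+\langle\alpha_i,\zeta\rangle
\]
exceeds $\gamma/8$. If there is none, guess arbitrarily.

By a Gaussian tail bound and a union bound, $\max_i|\langle\alpha_i,\zeta\rangle|\le\gamma/8$ with probability at least $3/4$. By \eqref{eq:interference}, the sum $\sum_{b'>b}|K_{J_bJ_{b'}}|$ has mean at most $\kappa|S|/n'\le2N\kappa\le\gamma/32$. So it is at most $\gamma/8$ with probability at least $3/4$. When both events hold, $J_b$ has score at least $\gamma/4$. Every $i<J_b$ in $S_b$ then has score at most $\gamma/8$, because all its $K$-terms are nonpositive. The estimate is thus correct with probability at least $1/2$. Fano's inequality and the chain rule give
\[
I(J_1,\dots,J_N;Y)\ge N\big(\tfrac12\ln n'-\ln2\big)=\Omega(N\Lambda).
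\]

\medskip\noindent\textbf{Step 3: The capacity bound.}
The covariance matrix of $\sum_b\phi_{J_b}$ has trace at most $N$. Gaussians maximize entropy for a given total variance, and $\ln(1+u)\le\sqrt u$ for $u\ge0$. Therefore
\[
I(J_1,\dots,J_N;Y)\le\frac k2\ln\Big(1+\frac N{k\nu}\Big)\le\frac12\sqrt{\frac{kN}\nu}.
\]
Comparing the two bounds gives $k=\Omega(\nu N\Lambda^2)=\Omega(\gamma^5\Lambda^2)$.
\end{proof}

\end{document}
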